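\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\AH}{\mathbb{A}_{H,T,M}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rch}{\operatorname{rch}}
\newcommand{\geo}{\operatorname{geo}}

\title{Lengthening Short Chords: An Elementary Proof of\\ a Corrected Stable Takens' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stable Takens' theorem of Eftekhari, Yap, Wakin, and Rozell concerns a dynamical system on a compact smooth manifold, observed through a subgaussian random combination of basis functions that together embed the manifold. It asserts that the delay-coordinate map is bi-Lipschitz with explicit constants, with high probability, if the stable rank of the system is large enough. The original proof imports a bound on suprema of chaos processes and a covering theorem for chord directions. We give a short proof that needs neither. Extending a geodesic turns every short chord into a long one with nearly the same direction, so a net of the manifold already supplies a net of all chord directions. The Hanson--Wright inequality for a single matrix and a telescoping sum do the rest. One volume factor, which appears inside a logarithm in the original hypothesis, has to be corrected: we show by a two-dimensional example that the statement as printed is false. We prove the corrected statement in full, without the original lower bound on the volume. We also prove the printed statement when the manifold is a curve, or when the number of delays is at most a fixed power of the stable rank.
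\end{abstract}

\section{Introduction}

\subsection{Motivation and Contribution}

A scalar time series is often the only available record of a system with many degrees of freedom. Takens' theorem~\cite{Takens,SYC} explains why such a record can suffice to identify the hidden state, but it gives no control of distances, and hence none of the effect of noise. Eftekhari, Yap, Wakin, and Rozell~\cite[Theorem~3.1]{EYWR} supplied a quantitative counterpart.\footnote{Statement numbers and formulas attributed to~\cite{EYWR} refer to its arXiv version.} It gives explicit distortion bounds when a quantity $R$, the stable rank of the system, is large compared with the dimension and the geometric complexity of the attractor.

Their proof rests on two substantial results. One is the bound of Krahmer, Mendelson, and Rauhut on suprema of chaos processes~\cite{KMR}, which is proved by decoupling and generic chaining. The other is the covering theorem of Eftekhari and Wakin for the chord directions of a manifold~\cite[Lemma~15]{EW}. This paper replaces both with short arguments, based on two observations.

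\begin{itemize}
\item \emph{Short chords can be lengthened.} The difficulty in covering chord directions is that the direction of a short chord is very sensitive to its endpoints. The usual remedy is to build a second family of nets in tangent spaces and to estimate how these spaces turn. We instead follow a geodesic for a fixed time in the direction of the chord. This produces a long chord with nearly the same direction, and its endpoints can be rounded safely.

\item \emph{Below the scale $R^{-1/2}$, the triangle inequality is enough.} A normalized chord is a matrix of spectral norm at most $R^{-1/2}$. The same is trivially true of any matrix whose Frobenius norm is at most $R^{-1/2}$. If successive approximation starts at this scale, one concentration inequality therefore handles the first approximation and all later corrections. Starting so low costs a term that the original hypothesis already contains.
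\end{itemize}

The complete proof occupies Appendices~\ref{app:main} and~\ref{app:net}. Beyond the basic properties of submanifolds and geodesics, it uses only the Hanson--Wright inequality and Brouwer's fixed point theorem.

We do not prove the statement of~\cite{EYWR} exactly as printed in every case, because it is false in some. Its hypothesis contains a volume estimate that is valid for curves but not in higher dimensions. Theorem~\ref{thm:main} has the original conclusion, with this one factor corrected and with one assumption removed. It also contains the printed statement outside an extreme range of parameters. Proposition~\ref{prop:counter} gives a counterexample within that range.

\subsection{Delay-Coordinate Maps}

Let the attractor $\A\subset\R^N$ be a compact smooth submanifold without boundary, of dimension $d\ge1$. This is how we read ``bounded and boundary-less'' in~\cite{EYWR}. Over one sampling interval $T$, the state evolves by a diffeomorphism $\phi_T:\A\to\A$. A measurement function $h:\A\to\R$ and a number of delays $M$ determine the \emph{delay-coordinate map}
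\[
F_{h,T,M}(x)=\big(h(x),\,h(\phi_T^{-1}(x)),\,\dots,\,h(\phi_T^{-M+1}(x))\big)\in\R^M .
\]

\subsection{Simplified Main Result}

Let $h$ be a subgaussian random combination of $P$ basis functions that together embed $\A$. Then $F_{h,T,M}(x)=X\alpha$, where $\alpha$ is the coefficient vector and $X$ is an $M\times P$ matrix determined by $x$. These matrices form a $d$-dimensional manifold. Write $\kappa$ for $\sqrt d\,\vol^{1/d}/\rch$ of this manifold, and $R$ for the infimum of the stable ranks of its chords $X-Y$. The core of the result is that, for $\delta\in(0,1)$ and a constant $C$ depending only on the subgaussian norm, the condition
\[
R\ge C\,\delta^{-2}\,d\,\log(2\kappa R)
\]
ensures that $\|F_{h,T,M}(x)-F_{h,T,M}(y)\|_2^2$ is within a factor $1\pm\delta$ of $\|X-Y\|_F^2$ for all $x,y\in\A$, except with probability $e^{-\delta^2R/C}$. The comparison of $\|X-Y\|_F$ with $\|x-y\|_2$ is deterministic.

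\section{Background and Related Work}

\subsection{Takens' Embedding Theorem}

Takens~\cite{Takens} showed that $F_{h,T,M}$ is an embedding for generic pairs $(\phi_T,h)$ when $M>2d$. Sauer, Yorke, and Casdagli~\cite{SYC} obtained a version for almost every $h$, under restrictions on periodic orbits, by perturbing $h$ within a finite-dimensional space of functions. Neither result bounds the distortion, and neither is used below.

\subsection{Related Work}

Stable delay embeddings of linear systems were established by Yap and Rozell~\cite{YR}. For nonlinear systems, a result with linear measurements and random signs was announced in~\cite{YEWR}, and the general theorem appeared in~\cite{EYWR}. We take from~\cite{EYWR} the setting, the reduction to chords of a manifold of matrices, and the concluding comparison of distances. We know of no later proof of that theorem.

The geometric part of our argument belongs to the study of random projections of manifolds, developed by Baraniuk and Wakin~\cite{BW}, Clarkson~\cite{Clarkson}, Eftekhari and Wakin~\cite{EW}, and Dirksen~\cite{Dirksen}. More recent covering bounds for chord directions are due to Iwen, Schmidt, and Tavakoli~\cite{IST}, who allow a boundary and remove the volume assumption of~\cite{EW}, and to Dutta and Dutta~\cite[Lemma~27]{DD}. This literature distinguishes long chords from short ones and covers the latter through tangent spaces. We keep the distinction and the treatment of long chords. The reduction of short chords to long ones is the step that we have not found there.

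The other geometric facts we need are known, and we reprove them because the proofs are brief. Inequality~\eqref{eq:federer} is Federer's~\cite[Theorem~4.18]{Federer}. The curvature bound behind~\eqref{eq:exp}, and the idea of bounding the volume of a ball by projecting it to a tangent space, can be found in Niyogi, Smale, and Weinberger~\cite{NSW}. To see that the projection is large, we use the standard fixed point argument for a perturbation of the identity.

The probabilistic part is the classical chaining argument of Kolmogorov and Dudley in its plainest form. Direct chaining over chord directions is used for other random maps in~\cite{Clarkson,EW}, and Puy, Davies, and Gribonval~\cite{PDG} give a general recipe based on increments of powers of norms. Here we only need to concentrate the norm of each link.

\subsection{Differential Geometry}

Let $\M$ be a compact smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge1$. We write $\T_x\M$ for its tangent space at $x$ and $\vol(\M)$ for its $d$-dimensional volume. The \emph{reach} $\rch(\M)\in(0,\infty)$ is the supremum of all $r$ for which $(x,\nu)\mapsto x+\nu$ embeds the bundle of normal vectors of length less than $r$. The number
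\[
\kappa(\M):=\frac{\sqrt d\,\vol(\M)^{1/d}}{\rch(\M)}
\]
is unchanged by scaling and by linear isometric inclusions. The set of \emph{chord directions} is
\[
U(\M):=\Big\{\frac{y-x}{\|y-x\|_2}\;:\;x,y\in\M,\ x\ne y\Big\}.
\]
An \emph{$\epsilon$-net} of a set is a subset within distance $\epsilon$ of each of its points.

For $v\in\T_x\M$, the geodesic $s\mapsto\exp_x(sv)$ is defined for all $s$, has speed $\|v\|_2$, and has acceleration normal to $\M$. As in~\cite{EYWR}, we assume that the geodesic distance $d_\A$ of the attractor satisfies, for some finite $\geo(\A)$,
\begin{equation}\label{eq:geo}
\|x-y\|_2\le d_\A(x,y)\le\geo(\A)\,\|x-y\|_2,\qquad x,y\in\A .
\end{equation}

\section{Main Result}

\subsection{Measurement Apparatus}\label{sec:apparatus}

Fix basis functions $h_1,\dots,h_P$ on $\A$, put $H=(h_1,\dots,h_P):\A\to\R^P$, and let $h_\alpha=\sum_p\alpha[p]\,h_p$ for $\alpha\in\R^P$. The assumptions on $H$ are those of~\cite{EYWR}. All constants in them are positive and finite.
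\begin{itemize}
\item[A1.] $l_H\|x-y\|_2\le\|H(x)-H(y)\|_2\le u_H\|x-y\|_2$ for all $x,y\in\A$.
\item[A2.] $H$ is a diffeomorphism onto a smooth submanifold of $\R^P$.
\item[A3.] The singular values of $DH$ on the tangent spaces of $\A$ lie in $[\eta_{\min},\eta_{\max}]$.
\end{itemize}
For $x\in\A$, let $X\in\R^{M\times P}$ have the rows $H(\phi_T^{-m}(x))$, $0\le m<M$, and let $Y$ correspond to $y$ in the same way. Then
\begin{equation}\label{eq:linear}
F_{h_\alpha,T,M}(x)-F_{h_\alpha,T,M}(y)=(X-Y)\alpha .
\end{equation}
We regard $\R^{M\times P}$ as a Euclidean space under the Frobenius norm $\|\cdot\|_F$. The map $x\mapsto X$ is a smooth embedding, because its first row is. Its image is the \emph{trajectory attractor} $\AH$.

\subsection{Stable Rank}

With $\|\cdot\|$ denoting the spectral norm, the \emph{stable rank} of the system is
\[
R=\operatorname{R}_{H,T,M}(\A):=\inf_{x\ne y}\frac{\|X-Y\|_F^2}{\|X-Y\|^2}\in[1,M].
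\]
Thus every matrix in $U(\AH)$ has Frobenius norm $1$ and spectral norm at most $R^{-1/2}$.

\subsection{Main Result}

Suppose that the singular values of $D\phi_T$ lie in $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. Put
\[
S(\sigma):=\sum_{m=0}^{M-1}\sigma^{-2m},
\]
which equals $(\sigma^{-2M}-1)/(\sigma^{-2}-1)$ for $\sigma\neq1$, and define
\[
K:=\eta_{\max}\sqrt d\;S(\sigma_{\min})^{\frac12}\,\frac{\vol(\A)^{1/d}}{\rch(\AH)},
\qquad
K_*:=\eta_{\max}\sqrt d\;S(\sigma_{\min}^{\,d})^{\frac1{2d}}\,\frac{\vol(\A)^{1/d}}{\rch(\AH)} .
\]
The quantity printed in~\cite{EYWR} is $K_*$, and $K$ is its correction.

For $a>0$, let $\Lambda(a)$ be the least $r\ge e$ with $r/\log r\ge a$. When $a\ge e$, this is the Lambert term $e^{-\min W(-1/a)}$ of~\cite{EYWR}. When $a<e$, that term has no real value, and $\Lambda(a)=e$. The subgaussian norm of a random variable $\xi$ is $\sup_{p\ge1}p^{-1/2}(\mathbb E|\xi|^p)^{1/p}$.

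\begin{thm}[Stable Takens' embedding theorem]\label{thm:main}
Let $\A$ be a compact smooth submanifold of $\R^N$, without boundary, of dimension $d\ge1$, and satisfying~\eqref{eq:geo}. Let $\phi_T$ be a diffeomorphism of $\A$ whose derivative has singular values in $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$, and let $H$ satisfy A1--A3. Let $\alpha\in\R^P$ have independent entries with mean zero, variance one, and subgaussian norm at most $\theta$. There is a constant $C_\theta$, depending only on $\theta$, for which the following holds. If $\delta,\rho\in(0,1)$ and
\begin{equation}\label{eq:hyp}
R\ \ge\ C_\theta\max\Big[\delta^{-2}d\log K,\ \ \Lambda(d/\delta^2),\ \ \delta^{-2}\log(1/\rho)\Big],
\end{equation}
then with probability at least $1-\rho$, all distinct $x,y\in\A$ satisfy
\begin{equation}\label{eq:traj}
1-\delta\le\frac{\|F_{h_\alpha,T,M}(x)-F_{h_\alpha,T,M}(y)\|_2^2}{\|X-Y\|_F^2}\le1+\delta
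\end{equation}
and
\begin{equation}\label{eq:concl}
\begin{split}
(1-\delta)\,\frac{l_H^2}{\geo(\A)^2}\,\frac{S(\sigma_{\max})}{M}
&\le\frac{\|F_{h_\alpha,T,M}(x)-F_{h_\alpha,T,M}(y)\|_2^2}{M\|x-y\|_2^2}\\
&\le(1+\delta)\,u_H^2\,\geo(\A)^2\,\frac{S(\sigma_{\min})}{M}.
\end{split}
\end{equation}
In~\eqref{eq:hyp}, $K$ may always be replaced by $\kappa(\AH)$, which is at most $K$. It may be replaced by $K_*$ provided that
\begin{equation}\label{eq:proviso}
d=1,\qquad\text{or}\qquad M\le R^{10},\qquad\text{or}\qquad\sigma_{\min}^2\le1-R^{-10}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}.

\subsection{Observations and Interpretation}

\begin{rem}[Comparison with the original statement]
Theorem~3.1 of~\cite{EYWR} claims~\eqref{eq:concl} under~\eqref{eq:hyp} with $K_*$ in place of $K$, together with the volume assumption
\begin{equation}\label{eq:mild}
\eta_{\min}\sqrt d\;S(\sigma_{\max}^{\,d})^{\frac1{2d}}\,\frac{\vol(\A)^{1/d}}{\rch(\AH)}\ge c_0
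\end{equation}
for an absolute constant $c_0>0$. Inequality~\eqref{eq:traj} is Remark~A.1 of that paper. Our proof does not need~\eqref{eq:mild}, because it shows along the way that $\kappa(\M)\ge1$ for every $\M$.
\end{rem}

\begin{rem}[Size of the correction]
We have $K_*\le K\le\sqrt M\,K_*$, so the correction adds at most $\frac12\log M$ to the logarithm. The exponent $10$ in~\eqref{eq:proviso} is arbitrary: any fixed exponent works after a change of $C_\theta$. In particular, the printed statement is valid in the regime that motivates~\cite{EYWR}, where $R$ is a fixed fraction of $M$. It can fail only if $d\ge2$, $M$ is enormous compared with $R$, and $\sigma_{\min}$ is very close to $1$.
\end{rem}

\section{Examples}

The first example locates the error in the original volume estimate. The second shows that the error affects the statement of the theorem as well as its proof.

\subsection{Isometric Flows}\label{sec:iso}

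Let $H$ be the identity, and let $\phi_T$ be the restriction of an orthogonal map of $\R^N$. We may take $l_H$, $u_H$, $\eta_{\min}$, $\eta_{\max}$, $\sigma_{\min}$, and $\sigma_{\max}$ all equal to $1$. The map $x\mapsto X$ is $\sqrt M$ times a linear isometry, so
\[
\vol(\AH)=M^{d/2}\vol(\A),\qquad\rch(\AH)=\sqrt M\,\rch(\A).
\]
Lemma~A.1 of~\cite{EYWR} gives the volume $M^{1/2}\vol(\A)$ instead. Its proof adds the squared volume elements of the $M$ rows, which is legitimate for curves but not for $d\ge2$. For these flows,
\begin{equation}\label{eq:iso}
K=\kappa(\AH)=\kappa(\A),\qquad K_*=M^{\frac1{2d}-\frac12}\,\kappa(\A).
\end{equation}
When $d\ge2$, adding delays decreases $K_*$, even if the new measurements only repeat the old ones.

\subsection{A Corrugated Torus}\label{sec:torus}

Fix integers $q,n\ge1$. Choose a smooth map $g:\R/2\pi\mathbb Z\to\R^n$ with $\|g\|_2\le1$ and $\|\dot g\|_2\le1$, whose derivative equals the $j$-th coordinate vector $e_j$ at some point $t_j$, for each $j\le n$. Small bumps with disjoint supports, one in each coordinate, will do. Set
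\[
\beta(t)=(2,\cos t,\sin t,g(t))\in\R^{n+3},\qquad
x(s,t)=\big(e^{iks}\beta(t)\big)_{k=1}^q\in(\mathbb C^{n+3})^q=\R^N .
\]
Let $\A$ be the set of all points $x(s,t)$, and let $H$ be the identity. The flow translates $s$ at unit speed, and we sample it at $T=2\pi/L$, where $L=2q+1$. The map $\phi_T$ multiplies the $k$-th block by $e^{2\pi ik/L}$, so this is an isometric flow.

\begin{prop}\label{prop:counter}
Let $C,c_0>0$ be arbitrary, let $\delta=\rho=\frac12$, and let $\alpha$ be standard Gaussian. For suitable $q$, $n$, and $M$, the set $\A$ is a smooth torus satisfying~\eqref{eq:geo}, assumption~\eqref{eq:mild} holds, and~\eqref{eq:hyp} holds with $C$ and $K_*$ in place of $C_\theta$ and $K$. Nevertheless, the upper bound in~\eqref{eq:concl} fails with probability greater than $\frac12$.
\end{prop}

The proof is in Appendix~\ref{app:counter}. It plays no part in the proof of Theorem~\ref{thm:main}.

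\section{Conclusions and Open Problems}

For smooth compact attractors, the corrected stable Takens' theorem follows from one net of the trajectory attractor at each scale and one concentration inequality. Two questions remain outside this argument.
\begin{itemize}
\item The hypothesis involves $\rch(\AH)$. We do not address the problem, raised in~\cite{EYWR}, of bounding it in terms of the original system.
\item Lengthening a chord requires geodesics that can be continued. We do not treat manifolds with boundary or the strange attractors of~\cite[Theorem~3.2]{EYWR}, and it would be interesting to find a substitute for this step in those settings.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main} (Stable Takens' Theorem)}\label{app:main}

The only concentration result we use is the following standard form of the Hanson--Wright inequality.

\begin{prop}[{\cite[Theorem~2.1]{RV}}]\label{prop:HW}
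Let $\alpha$ be as in Theorem~\ref{thm:main}. There is an absolute constant $c>0$ such that, for every fixed nonzero matrix $Z\in\R^{M\times P}$ and every $t\ge0$,
\[
\mathbb P\Big[\,\big|\|Z\alpha\|_2-\|Z\|_F\big|>t\,\Big]\le2\exp\Big(-\frac{c\,t^2}{\theta^4\|Z\|^2}\Big).
\]
\end{prop}

The geometry enters through one lemma, which is proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Let $\M$ be a compact smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge1$. Then $\kappa(\M)\ge1$, and for $0<\epsilon\le1$ the set $U(\M)$ has an $\epsilon$-net with at most $(72\,\kappa(\M)/\epsilon^2)^{2d}$ elements.
\end{lemma}

Write $\kappa=\kappa(\AH)$ and $U=U(\AH)$.

\paragraph{Step 1: a telescoping sum.}
We claim that, for a sufficiently large $C'_\theta$, the condition
\begin{equation}\label{eq:core}
\delta^2R\ge C'_\theta\,d\log(2\kappa R)
\end{equation}
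implies~\eqref{eq:traj} for all $x\ne y$, except with probability $\exp(-\delta^2R/C'_\theta)$.

For $k\ge0$, let $\mathcal N_k$ be the net of $U$ given by Lemma~\ref{lem:net} at scale $\epsilon_k=4^{-k}R^{-1/2}$. Put $\mathcal N_{-1}=\{0\}$. A \emph{link of level $k$} is a matrix $Z\in\mathcal N_k-\mathcal N_{k-1}$ with $\|Z\|\le5\epsilon_k$. The number of such links is at most
\[
(72\cdot16^k\kappa R)^{4d}\le(2\kappa R)^{28\cdot4^kd}.
\]
Put $b=c\,\delta^2R/(7200\,\theta^4)$. By Proposition~\ref{prop:HW}, a given link of level $k$ satisfies
\begin{equation}\label{eq:link}
\big|\|Z\alpha\|_2-\|Z\|_F\big|\le2^{-k}\delta/12
\end{equation}
except with probability $2\exp(-2\cdot4^kb)$. For large $C'_\theta$, condition~\eqref{eq:core} gives $b\ge29\,d\log(2\kappa R)$ and $\delta^2R\ge100$. Hence~\eqref{eq:link} holds for all links of all levels, except with probability
\[
\sum_{k\ge0}e^{-4^kb}\le e^{-b/2}\le\exp(-\delta^2R/C'_\theta).
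\]

Suppose that it does, and let $u\in U$. Choose $u_k\in\mathcal N_k$ within $\epsilon_k$ of $u$, put $u_{-1}=0$, and write
\[
u=\sum_{k\ge0}Z_k,\qquad Z_k=u_k-u_{k-1}.
\]
Every $Z_k$ is a link of level $k$. For $k=0$ this follows from the definition of $R$, since $Z_0\in U$. For $k\ge1$ it follows from $\|Z_k\|\le\|Z_k\|_F\le\epsilon_k+\epsilon_{k-1}=5\epsilon_k$. Since $\|Z_0\|_F=1$,
\[
\big|\|u\alpha\|_2-1\big|
\le\big|\|Z_0\alpha\|_2-1\big|+\sum_{k\ge1}\|Z_k\alpha\|_2
\le\sum_{k\ge0}\frac{2^{-k}\delta}{12}+\sum_{k\ge1}5\epsilon_k
=\frac\delta6+\frac5{3\sqrt R}\le\frac\delta3 .
\]
Thus $\|u\alpha\|_2^2\in[1-\delta,1+\delta]$ for all $u\in U$. By~\eqref{eq:linear}, this is~\eqref{eq:traj}.

\paragraph{Step 2: checking the condition.}
By the chain rule, the derivative of $x\mapsto X$ stretches tangent vectors by a factor of at most $\eta_{\max}S(\sigma_{\min})^{1/2}$. Its Jacobian is at most the $d$-th power of this factor, so $\kappa\le K$.

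Next, $K=K_*$ when $d=1$. In general, let $\mu=\max_{0\le m<M}\sigma_{\min}^{-2m}$. Then $S(\sigma_{\min}^{\,d})^{1/d}\ge\mu$, while $S(\sigma_{\min})\le M\mu$. If $\sigma_{\min}<1$, we also have $S(\sigma_{\min})\le\mu/(1-\sigma_{\min}^2)$. So~\eqref{eq:proviso} gives $K\le R^5K_*$. Whichever quantity $K'\in\{K,\kappa,K_*\}$ is used in~\eqref{eq:hyp}, we therefore have $\kappa\le R^5K'$.

Take $C_\theta\ge1$ and write $\Lambda=\Lambda(d/\delta^2)$. Since $R\ge C_\theta\Lambda\ge e$ and $r/\log r$ increases on $[e,\infty)$,
\[
\frac R{\log R}\ge\frac{C_\theta\Lambda}{(1+\log C_\theta)\log\Lambda}\ge\frac{C_\theta}{1+\log C_\theta}\cdot\frac d{\delta^2}.
\]
Together with the first term in~\eqref{eq:hyp}, this yields
\[
d\log(2\kappa R)\le d\log K'+7d\log R\le\frac{8+7\log C_\theta}{C_\theta}\,\delta^2R .
\]
For large $C_\theta$, condition~\eqref{eq:core} follows. The last term in~\eqref{eq:hyp} then bounds the failure probability by $\rho$.

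\paragraph{Step 3: returning to the state space.}
The diffeomorphism $\phi_T^{-m}$ multiplies the length of every curve by a factor between $\sigma_{\max}^{-m}$ and $\sigma_{\min}^{-m}$, and so it does the same to geodesic distances. By~\eqref{eq:geo} and A1,
\[
\frac{l_H\,\sigma_{\max}^{-m}}{\geo(\A)}\le\frac{\|H(\phi_T^{-m}(x))-H(\phi_T^{-m}(y))\|_2}{\|x-y\|_2}\le u_H\geo(\A)\,\sigma_{\min}^{-m}.
\]
Squaring and summing over $0\le m<M$ bounds $\|X-Y\|_F^2/\|x-y\|_2^2$ on both sides, and turns~\eqref{eq:traj} into~\eqref{eq:concl}. \qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Write $|\cdot|$ for the Euclidean norm and $\pi_x$ for the orthogonal projection onto $\T_x\M$. After scaling, $\rch(\M)=1$.

\paragraph{Two consequences of the reach.}
Let $\nu$ be a unit normal at $x$, and let $0<r<1$. If $z\in\M$ is nearest to $x+r\nu$, then $x+r\nu-z$ is normal at $z$ and has length at most $r$. The definition of reach forces $z=x$. Hence $|y-x-r\nu|\ge r$ for all $y\in\M$, that is, $\langle\nu,y-x\rangle\le|y-x|^2/(2r)$. Letting $r\to1$ and maximizing over $\nu$ gives
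\begin{equation}\label{eq:federer}
|(y-x)-\pi_x(y-x)|\le\tfrac12|y-x|^2,\qquad x,y\in\M .
\end{equation}
For a geodesic $\gamma$, the component of $\gamma(s+h)-\gamma(s)$ normal at $\gamma(s)$ is $\frac12h^2\ddot\gamma(s)+o(h^2)$. So~\eqref{eq:federer} gives $|\ddot\gamma|\le|\dot\gamma|^2$, and by Taylor's formula
\begin{equation}\label{eq:exp}
|\exp_x(v)-x-v|\le\tfrac12|v|^2,\qquad v\in\T_x\M .
\end{equation}

\paragraph{A net of the manifold.}
Let $0<r\le1$, and let $w\in\T_x\M$ satisfy $|w|\le r/2$. By~\eqref{eq:exp}, the continuous map
\[
v\mapsto w-\pi_x\big(\exp_x(v)-x-v\big)
\]
sends the closed ball of radius $r$ in $\T_x\M$ to itself. Brouwer's theorem gives a fixed point $v$. It satisfies $\pi_x(\exp_x(v)-x)=w$, and $\exp_x(v)$ lies in the closed Euclidean ball $B(x,r)$. Thus the projection of $\M\cap B(x,r)$ contains a $d$-dimensional ball of radius $r/2$, and with it a cube of side $r/\sqrt d$. Projection does not increase volume, so
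\[
\vol\big(\M\cap B(x,r)\big)\ge(r/\sqrt d)^d .
\]
The case $r=1$ gives $\kappa(\M)\ge1$.

Put $t=\epsilon/6$, and let $\mathcal C\subset\M$ be a maximal set with pairwise distances greater than $t^2$. It is a $t^2$-net of $\M$. The balls of radius $t^2/2$ about its points are disjoint, so
\[
\#\mathcal C\le\vol(\M)\,(2\sqrt d/t^2)^d=(72\,\kappa(\M)/\epsilon^2)^d .
\]

\paragraph{Lengthening a chord.}
Let $u=(y-x)/|y-x|\in U(\M)$. We claim that there are $z\in\M$ and $s\ge t$ with
\begin{equation}\label{eq:long}
\Big|u-\frac{z-x}s\Big|\le t .
\end{equation}
If $|y-x|\ge t$, take $z=y$ and $s=|y-x|$. Otherwise take $z=\exp_x(t\,\pi_xu)$ and $s=t$. Then $|u-\pi_xu|\le t/2$ by~\eqref{eq:federer}, and $|\pi_xu-(z-x)/t|\le t/2$ by~\eqref{eq:exp}. This proves the claim.

Now round $x$ and $z$ to points $x',z'\in\mathcal C$ within distance $t^2$, and put $w=(z'-x')/s$. By~\eqref{eq:long},
\[
|u-w|\le t+2t^2/s\le3t=\epsilon/2 .
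\]
Since $|u|=1$, it follows that $w\ne0$ and that $\big|u-w/|w|\big|\le|u-w|+\big||w|-1\big|\le\epsilon$. The directions of the chords of $\mathcal C$ therefore form an $\epsilon$-net of $U(\M)$, and there are at most $(\#\mathcal C)^2$ of them. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We again write $|\cdot|$ for the Euclidean norm. Fix $q$ so large that
\begin{equation}\label{eq:q}
q/3\ge C\max\big[8\log(4c_0),\ \Lambda(8),\ 4\log2\big].
\end{equation}
We will let $n\to\infty$, and $M$ will always be a multiple of $L=2q+1$.

\paragraph{Geodesic regularity.}
Let $z=x(s,t)-x(s',t')$ have blocks $z_1,\dots,z_q$, and put $a_k=|e^{ik(s-s')}-1|$. Then
\begin{equation}\label{eq:blocks}
|z_k|^2=|\beta(t)-\beta(t')|^2+\langle\beta(t),\beta(t')\rangle\,a_k^2,
\qquad2\le\langle\beta(t),\beta(t')\rangle\le6 .
\end{equation}
Moreover, $|\beta(t)-\beta(t')|\ge|e^{it}-e^{it'}|$ and $|\dot\beta|\le\sqrt2$. Hence $x(\cdot,\cdot)$ is a smooth bi-Lipschitz embedding of the flat torus, with constants depending only on $q$. So~\eqref{eq:geo} holds with $\geo(\A)\le G$, where $G$ does not depend on $n$.

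\paragraph{Stable rank.}
For $w\in\R^N$ with blocks $w_k$, the $m$-th entry of $(X-Y)w$ is $\operatorname{Re}\sum_ke^{-2\pi ikm/L}\langle z_k,w_k\rangle_{\mathbb C}$. The frequencies $\pm1,\dots,\pm q$ are distinct modulo $L$, so
\begin{equation}\label{eq:parseval}
|(X-Y)w|^2=\frac M2\sum_{k=1}^q|\langle z_k,w_k\rangle_{\mathbb C}|^2 .
\end{equation}
Thus $\|X-Y\|^2\le\frac M2\max_k|z_k|^2$, whereas $\|X-Y\|_F^2=M\sum_k|z_k|^2$. Summing the inequality $a_k^2\le2a_j^2+2a_{|k-j|}^2$ over $j=1,\dots,q$ gives $q\,a_k^2\le6\sum_ja_j^2$. By~\eqref{eq:blocks}, it follows that $q|z_k|^2\le6\sum_j|z_j|^2$. Therefore $R\ge q/3$.

\paragraph{Choice of $M$.}
We have $\dot\beta(t_j)=(0,-\sin t_j,\cos t_j,e_j)$. The unit tangent vectors
\[
v_j=(2q)^{-1/2}\big(\dot\beta(t_j),\dots,\dot\beta(t_j)\big),\qquad j=1,\dots,n,
\]
are limits of chord directions, and their pairwise distances are at least $1$. Lemma~\ref{lem:net} with $\epsilon=1/3$ gives $n\le(648\,\kappa(\A))^4$, so $\kappa(\A)\to\infty$.

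By~\eqref{eq:iso}, $K_*=M^{-1/4}\kappa(\A)$, and this is also the left side of~\eqref{eq:mild}. For large $n$, let $M$ be the largest positive multiple of $L$ with $K_*\ge2c_0$. Doubling $M$ violates this inequality, so $2c_0\le K_*<4c_0$. Hence~\eqref{eq:mild} holds, and~\eqref{eq:q} gives~\eqref{eq:hyp} with $C$ and $K_*$.

\paragraph{Failure of the conclusion.}
Write the real part of the first block of $\alpha$ as $(\zeta_0,\zeta_1,\zeta_2,\xi_1,\dots,\xi_n)$. In~\eqref{eq:parseval}, take $w=\alpha$, keep only the term $k=1$, and let $z/|z|\to v_j$. This gives
\[
\sup_{x\ne y}\frac{|F_{h_\alpha,T,M}(x)-F_{h_\alpha,T,M}(y)|^2}{M|x-y|^2}
\ge\frac1{4q}\max_{j\le n}\big(\xi_j-\zeta_1\sin t_j+\zeta_2\cos t_j\big)^2 .
\]
The $\xi_j$ are independent standard Gaussians, so the right side tends to infinity in probability. For large $n$ it exceeds $2G^2$ with probability greater than $\frac12$. The upper bound in~\eqref{eq:concl} is at most $\frac32G^2$. \qed

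\medskip
These inequalities have room to spare. The example therefore persists if $[\sigma_{\min},\sigma_{\max}]$ is widened slightly around $1$, so it does not depend on how the quotient formula for $S(\sigma)$ is read at $\sigma=1$.

\end{document}
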